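\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The maximal number of equilibria in multi-player social dilemmas with mutation and non-negative payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duong and Han showed that pairwise Snow-Drift and Harmony games in which mutual defection pays zero have exactly one internal equilibrium under the replicator-mutator equation. We determine how far this extends to $d$-player two-strategy games with non-negative payoffs and mutation probability $0<q<1/2$. Put $\mu=q/(1-q)$. Under the same normalisation, uniqueness holds throughout either class if and only if $d\le3$ or $\mu^2\ge (d-1)(d-3)^3/((d-2)d^3)$. For fixed $q$ and $d\to\infty$, we construct Harmony, Snow-Drift and Prisoner's Dilemma games with $(1+o(1))\,d/\vartheta(\sqrt\mu)^2$ equilibria, where $\vartheta$ is Jacobi's theta function, and we prove that this is optimal. For Stag Hunt games, and for all games with non-negative payoffs, the maximum is $(1+o(1))\,d/\vartheta(\mu)^2$. If payoffs must also increase with the number of cooperators, the constant for Snow-Drift and Prisoner's Dilemma games is multiplied by exactly $1-q$.
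\end{abstract}

\section{Introduction}

\subsection{The replicator-mutator equation}

The replicator-mutator equation models an infinite population in which individuals reproduce at a rate given by their payoff and pass on their strategy with errors. We consider two strategies, cooperation and defection, played in random groups of $d\ge2$ individuals. A cooperator receives $a_j$, and a defector $b_j$, when $j$ of the other $d-1$ players cooperate. If $x$ is the frequency of cooperators, the two fitnesses are
\[
f_1(x)=\sum_{j=0}^{d-1}a_j\binom{d-1}{j}x^j(1-x)^{d-1-j},\qquad
f_2(x)=\sum_{j=0}^{d-1}b_j\binom{d-1}{j}x^j(1-x)^{d-1-j}.
\]
An offspring adopts the other strategy with probability $q$, where $0<q<1/2$ throughout. The equation is \cite{DH20}
\begin{equation}\label{eq:RM}
\dot x=x(1-q-x)f_1(x)+(1-x)(q-x)f_2(x).
\end{equation}
An equilibrium is \emph{internal} if it lies in $(0,1)$.

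\subsection{The replicator-mutator equation for social dilemmas}

\paragraph{Two-player social dilemma games.}
Duong and Han \cite{DH20,DH21} take $d=2$, $b_0=0$, $a_1=1$, $a_0=S$ and $b_1=T$. The signs of $S$ and $1-T$ separate the Harmony (H), Snow-Drift (SD), Stag Hunt (SH) and Prisoner's Dilemma (PD) games. They ask what can be said about the number of equilibria when only the class of the game is known, and in \cite{DH21} they find the distribution of this number for uniformly random $S$ and $T$. For SH and PD games it depends on $q$. The other two classes are rigid.

\begin{theorem}[\cite{DH20,DH21}]\label{thm:old}
For every $0<q<1/2$, a random pairwise SD or H game with $b_0=0$ almost surely has exactly two equilibria, namely $x=0$ and one internal equilibrium.
\end{theorem}

The extension to multi-player dilemmas is proposed at the end of \cite{DH21}.

\paragraph{Multi-player social dilemma games.}
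We classify games by the signs of the gains from switching $a_j-b_j$, as in Pe\~na, Lehmann and N\"oldeke \cite{PLN}:
\begin{itemize}
\item H games: $a_j>b_j$ for all $j$;
\item PD games: $a_j<b_j$ for all $j$;
\item SD games: $a_j>b_j$ for $j\le j_0$ and $a_j<b_j$ for $j>j_0$, for some $0\le j_0\le d-2$;
\item SH games: $a_j<b_j$ for $j\le j_0$ and $a_j>b_j$ for $j>j_0$, for some $0\le j_0\le d-2$.
\end{itemize}
A game is \emph{non-negative} if all its payoffs are non-negative and not all are zero. This is the case in which fitnesses can be read as birth rates, and it includes the games of Theorem~\ref{thm:old}. It is a real restriction, because adding a constant to all payoffs changes \eqref{eq:RM}. A game is \emph{increasing} if $a_0\le\dots\le a_{d-1}$ and $b_0\le\dots\le b_{d-1}$, as in public goods games.

Without mutation the class fixes the number of internal equilibria for every $d$: there are none in H and PD games and one in SD and SH games \cite{PLN}. With mutation, the only general bound we know of is the degree bound $d+1$, refined for an individual game by Descartes' rule of signs \cite{DH20}. Later work treats pairwise dilemmas with Gaussian payoffs \cite{CDDH}, and linear public goods games with institutional incentives, which have at most four equilibria for any $d$ \cite{BDH}. For a different mutation term, uniqueness at high mutation rates is proved in \cite{BBA}. These results do not decide whether the number of equilibria within a class stays bounded as $d$ grows, or how close it can come to $d+1$.

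\subsection{Main results}

Put
\[
\mu=\frac{q}{1-q}\in(0,1),\qquad \vartheta(r)=\sum_{k\in\mathbb Z}r^{k^2}\quad(0\le r<1).
\]
Our main result gives the maximal number of equilibria with the sharp constant.

\begin{theorem}\label{thm:main}
Fix $0<q<1/2$. Consider one of the following families of non-negative $d$-player games, with the corresponding constant $\gamma$:
\begin{enumerate}
\item[(i)] SH games, or all non-negative games: $\gamma=\vartheta(\mu)^{-2}$;
\item[(ii)] H games, SD games, or PD games: $\gamma=\vartheta(\sqrt\mu)^{-2}$;
\item[(iii)] increasing SD games, or increasing PD games: $\gamma=(1-q)\,\vartheta(\sqrt\mu)^{-2}$.
\end{enumerate}
There is a constant $c=c(q)$ such that the following hold for all $d\ge2$.
\begin{enumerate}
\item[(a)] Every game in the family has at most $\gamma d+c\sqrt d$ internal equilibria, counted with multiplicity.
\item[(b)] For every odd $M$ with $1\le M\le\gamma d-c\sqrt{d\log d}$, the family contains a non-empty open set of games with exactly $M$ internal equilibria, of which $(M+1)/2$ are asymptotically stable.
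\end{enumerate}
Statement (b) also holds for non-negative increasing H games, with some $\gamma=\gamma(q)>0$. For all these H and SD families, (b) remains true within the subspace $b_0=0$.
\end{theorem}

The second result gives the exact range in which Theorem~\ref{thm:old} survives.

\begin{theorem}\label{thm:unique}
Let $0<q<1/2$ and consider non-negative $d$-player games with $b_0=0$. If
\begin{equation}\label{eq:threshold}
d\le3\qquad\text{or}\qquad \mu^2\ge\frac{(d-1)(d-3)^3}{(d-2)\,d^3},
\end{equation}
then every such H or SD game has exactly one internal equilibrium. Otherwise each of the two classes contains a non-empty set of such games, open in the subspace $b_0=0$, with at least three internal equilibria.
\end{theorem}

For $d=4,5,10$ the critical values of $q$ are approximately $0.133$, $0.226$ and $0.383$. Box~1 lists some values of the constants in Theorem~\ref{thm:main}.

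\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\centering
\textbf{Box 1: The maximal number of equilibria is $(\gamma+o(1))\,d$}\\[2mm]
\begin{tabular}{llcccc}
Non-negative games & $\gamma$ & $q=0.01$ & $q=0.1$ & $q=0.2$ & $q=0.4$\\ \hline
SH; all games & $\vartheta(\mu)^{-2}$ & 0.961 & 0.669 & 0.440 & 0.129\\
H; SD; PD & $\vartheta(\sqrt\mu)^{-2}$ & 0.693 & 0.350 & 0.221 & 0.065\\
increasing SD or PD & $(1-q)\vartheta(\sqrt\mu)^{-2}$ & 0.686 & 0.315 & 0.177 & 0.039
\end{tabular}
\end{minipage}}
\end{center}

The families are cones, so Theorem~\ref{thm:main} applies to a random game drawn uniformly from the part of a family in $[0,1]^{2d}$. Every value $M$ in (b) then has positive probability, and every value above the bound in (a) has probability zero.

The proofs use ideas from the theory of polynomials with positive coefficients. Our upper bound is an analogue, for an annulus, of Obrechkoff's bound on the number of zeros in a sector \cite{Ob}. The idea of deriving such bounds by integrating the inequality $|F(z)|\le F(|z|)$ is used by Eremenko and Fryntov \cite{EF}. For the lower bound we discretise an extremal distribution of zeros, in the spirit of Bergweiler and Eremenko \cite{BE}. This yields polynomials with a dominant constant term and a zero of high order at $1$. Such polynomials were studied, without our geometric weights, by Borwein, Erd\'elyi and K\'os \cite{BEK}.

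Section~\ref{sec:max} proves Theorem~\ref{thm:main} and shows that non-negativity cannot be dropped. Section~\ref{sec:unique} proves Theorem~\ref{thm:unique}. Section~\ref{sec:summary} discusses what remains open.

\section{The maximal number of equilibria}\label{sec:max}

We write $F_j$ for the coefficient of degree $j$ of a polynomial or series $F$. Implied constants depend only on $q$, or only on $\lambda$ in Section~\ref{sec:construction}. The theta function enters through Jacobi's two-square identity \cite[Chapter 10]{SS}: for $0<r<1$,
\begin{equation}\label{eq:jacobi}
\vartheta(r)^2=1+2\sum_{k\ge1}\sigma_k(r),\qquad\text{where }\ \sigma_k(r)=\frac{2}{r^k+r^{-k}} .
\end{equation}

\subsection{Equilibria in social dilemmas}

As in \cite{DH20}, set $t=x/(1-x)$, and let
\[
A(t)=\sum_j\binom{d-1}{j}a_jt^j,\qquad B(t)=\sum_j\binom{d-1}{j}b_jt^j .
\]
The right-hand side of \eqref{eq:RM} equals $(1-q)(1-x)^{d+1}P(t)$, where
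\begin{equation}\label{eq:P}
P(t)=t(1-\mu t)A(t)+(\mu-t)B(t).
\end{equation}
Internal equilibria thus correspond to positive zeros of $P$. Put $W_j=\min(A_j,B_j)$, $C=A-W$ and $E=B-W$. Then
\begin{equation}\label{eq:P2}
P=t(1-\mu t)C+(\mu-t)E+\mu(1-t^2)W.
\end{equation}
Interchanging the strategies replaces $(a_j,b_j)$ by $(b_{d-1-j},a_{d-1-j})$ and $P(t)$ by $-t^{d+1}P(1/t)$. It exchanges H with PD and preserves SD.

Let $0<\alpha<\beta$. We say that a real polynomial $P\ne0$ has \emph{type} $(\alpha,\beta)$ if the expansion of $P(z)/(\alpha-z)$ at $0$ and the expansion of $P(z)/(\beta-z)$ at $\infty$ both have non-negative coefficients. Such a polynomial is positive on $(0,\alpha)$ and negative on $(\beta,\infty)$.

\begin{lemma}\label{lem:type}
For every non-negative game, $P$ has type $(\mu,1/\mu)$. For a non-negative H, SD or PD game, $P$ has type $(1,1/\mu)$ or type $(\mu,1)$.
\end{lemma}

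\begin{proof}
For $\alpha\le\zeta\le\beta$, the functions
\[
\frac{\zeta-z}{\alpha-z}=1+\frac{\zeta-\alpha}{\alpha-z},\qquad
\frac{\zeta-z}{\beta-z}=1+\frac{\beta-\zeta}{z-\beta}
\]
have non-negative expansions at $0$ and $\infty$ respectively. With \eqref{eq:P} this gives the first claim.

For the second, suppose first that $C(1)\ge E(1)$. Write $C_{<j}=\sum_{i<j}C_i$, and similarly for $E$. By \eqref{eq:P2}, the $j$-th Taylor coefficient of $P(z)/(1-z)$ is
\[
(C_{<j}-\mu C_{<j-1})+(\mu E_{<j+1}-E_{<j})+\mu(W_j+W_{j-1})\ \ge\ (1-\mu)(C_{<j}-E_{<j}).
\]
In these three classes every monomial of $C$ has lower degree than every monomial of $E$. Hence $E_{<j}=0$ or $C_{<j}=C(1)$, and the right-hand side is non-negative. So $P$ has type $(1,1/\mu)$. If $C(1)<E(1)$, the same argument applies after interchanging the strategies and shows that $P$ has type $(\mu,1)$.
\end{proof}

\begin{lemma}\label{lem:perturb}
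To prove Theorem~\ref{thm:main}(b) for a given family and a given $M$, it suffices to find a non-negative game that satisfies the defining inequalities weakly and for which $P$ has exactly $M$ positive zeros, all simple. For the H and SD families, if this game has $b_0=0$, then (b) also holds within that subspace.
\end{lemma}

\begin{proof}
The positive zeros of $P$ lie in $[\mu,1/\mu]$ for every non-negative game. So all nearby non-negative games also have exactly $M$ positive zeros, all simple. Since $P>0$ on $(0,\mu)$, the equilibria are alternately stable and unstable, starting with a stable one. For fixed $j_0$, each family is defined by linear inequalities that can all hold strictly. For H and SD the same is true after deleting the coordinate $b_0=0$. Hence the given game is a limit of interior points of the family.
\end{proof}

\subsection{An upper bound for the number of positive zeros}

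\begin{proposition}\label{prop:upper}
Let $P$ have degree at most $n$ and type $(\alpha,\beta)$, and let $N$ be the number of its positive zeros, with multiplicity. Put $\lambda=\sqrt{\alpha/\beta}$ and $F(z)=P(z)/(\alpha-z)$. For $0<\varepsilon<1$, let $\nu\ge0$ be the value of $zF'(z)/F(z)$ at $z=(1-\varepsilon)\alpha$. Then
\[
N\,\vartheta\big((1-\varepsilon)\lambda\big)^2\le n-\nu+\frac4\varepsilon .
\]
\end{proposition}

\begin{proof}
After rescaling $z$ we may assume $(\alpha,\beta)=(\lambda,1/\lambda)$. Put $r=(1-\varepsilon)\lambda=e^{-L}$. By continuity in $\varepsilon$, we may assume that $P$ has no zeros on the circles $|z|=r^{\pm1}$. We construct a functional that is additive over the zeros of $P$ and estimate it in two ways.

\emph{Step 1: the functional.} Let $\tau_k=\tanh(kL)=(1-r^{2k})/(1+r^{2k})$ and
\[
K(\phi)=\frac2L\sum_{j\ge0}\omega_je^{-\omega_j\phi}>0\quad(\phi>0),\qquad \omega_j=\Big(j+\frac12\Big)\frac{\pi}{L}.
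\]
The partial fraction expansion of $\tanh$ gives
\begin{equation}\label{eq:K}
\int_0^\infty(1-\cos k\phi)K(\phi)\,d\phi=\frac2L\sum_{j\ge0}\frac{k^2}{k^2+\omega_j^2}=k\tau_k .
\end{equation}
For a rational function $f$ without zeros or poles on $|z|=\rho$, define
\[
D_\rho(f)=\Re\frac{\rho f'(\rho)}{f(\rho)},\qquad
\Lambda_\rho(f)=\frac12\int_0^\infty\log\frac{|f(\rho e^{i\phi})f(\rho e^{-i\phi})|}{|f(\rho)|^2}\,K(\phi)\,d\phi .
\]
Both turn products into sums and vanish on constants. Expanding the logarithm and using \eqref{eq:K}, we obtain, with absolute convergence and sums over $k\ge1$,
\begin{align*}
D_\rho(z-w)&=1+\Re\sum (w/\rho)^k, & \Lambda_\rho(z-w)&=\Re\sum\tau_k(w/\rho)^k &&\text{if }|w|<\rho,\\
D_\rho(z-w)&=-\Re\sum (\rho/w)^k, & \Lambda_\rho(z-w)&=\Re\sum\tau_k(\rho/w)^k &&\text{if }|w|>\rho.
\end{align*}
Set $\mathcal L=D_{1/r}-D_r+\Lambda_{1/r}+\Lambda_r$.

\emph{Step 2: the contribution of one zero.} Since $(1+\tau_k)r^{2k}=1-\tau_k$, these formulas give $\mathcal L(z-w)=0$ for $|w|<r$ and for $|w|>1/r$. Since $(1+\tau_k)r^k=\sigma_k(r)$, for $r<|w|<1/r$ they give
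\[
\mathcal L(z-w)=h(w):=1+\Re\sum\sigma_k(r)(w^k+w^{-k}).
\]
The function $h$ is harmonic in this annulus and can be written as
\[
h(w)=\Re\frac{w+r}{w-r}+\Re\sum\sigma_k(r)\big(w^k-(r^2/w)^k\big).
\]
The first term is positive. The second is continuous across $|w|=r$ and vanishes there, because $r^2/w=\bar w$. So $\liminf h\ge0$ at the inner circle. The same holds at the outer circle, as $h(1/w)=h(w)$. By the minimum principle, $h\ge0$.

For real $w$ in $(r,1/r)$ we have $h(w)\ge h(1)=\vartheta(r)^2$ by \eqref{eq:jacobi}. All positive zeros of $P$ lie in $[\lambda,1/\lambda]$, so
\[
\mathcal L(P)\ge N\vartheta(r)^2 .
\]

\emph{Step 3: positivity of the coefficients.} Let $G(z)=P(z)/(\lambda^{-1}-z)$. The type condition gives $|F(z)|\le F(r)$ on $|z|=r$ and $|G(z)|\le G(1/r)$ on $|z|=1/r$. Hence $\Lambda_r(F)\le0$ and $\Lambda_{1/r}(G)\le0$. The expansion of $G$ has non-negative coefficients and no exponent above $n-1$, so $D_{1/r}(G)\le n-1$. With $\chi=\sum(r/\lambda)^k\le1/\varepsilon$, we get
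\[
\Lambda_r(P)\le\chi,\qquad \Lambda_{1/r}(P)\le\chi,\qquad -D_r(P)=-\nu+\chi,\qquad D_{1/r}(P)\le n+\chi .
\]
Therefore $\mathcal L(P)\le n-\nu+4/\varepsilon$.
\end{proof}

We apply this to \eqref{eq:P} with $n=d+1$ and $\varepsilon=d^{-1/2}$. Since $\vartheta^{-2}$ is Lipschitz on $[0,\lambda]$, it gives
\begin{equation}\label{eq:upper}
N\le(d-\nu)\,\vartheta(\lambda)^{-2}+O(\sqrt d).
\end{equation}

\subsection{Polynomials with many positive zeros}\label{sec:construction}

Step 2 above loses nothing when every zero is either at $1$ or on the boundary of the annulus. We therefore put $M$ zeros at $1$ and the others on two circles, spaced so that the polynomial is almost constant on the disc $|z|\le\lambda$.

\begin{proposition}\label{prop:lower}
For each $0<\lambda<1$ there is a constant $c$ with the following property. Let $n=2m+1$, and let $M$ be odd with $1\le M\le n\vartheta(\lambda)^{-2}-c\sqrt{n\log n}$. Then there is a real polynomial $U$ of degree $m$, with
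\begin{equation}\label{eq:U}
U_j=\lambda^{-j}(1+\varepsilon_j)\quad(0\le j<m),\qquad U_m=\frac{\lambda^{1-m}}{1+\lambda}(1+\varepsilon_m),\qquad |\varepsilon_j|\le n^{-2},
\end{equation}
such that, for $V(z)=z^{2m}U(1/z)$, the polynomial
\begin{equation}\label{eq:R}
R(z)=(\lambda-z)U(z)+(1-\lambda z)V(z)
\end{equation}
has exactly $M$ positive zeros, all simple.
\end{proposition}

\begin{proof}
By enlarging $c$ we may assume that $n$ is large.

\emph{Step 1: the zeros.} Put $J=(n-M)/2$, $y=\sqrt{(\log n)/n}$ and $\rho=\lambda e^{2y}$. For large $n$ we have $\rho e^y\le\sqrt\lambda$. The function
\[
\Phi(\phi)=J\phi-M\sum_{k\ge1}\sigma_k(\rho)\frac{\sin k\phi}{k}
\]
is then analytic in a neighbourhood of the strip $|\Im\phi|\le y$. For real $\phi$, identity \eqref{eq:jacobi} gives
\[
\Phi'(\phi)\ge\delta:=J-M\sum_{k\ge1}\sigma_k(\rho)=\tfrac12\big(n-M\vartheta(\rho)^2\big).
\]
As $\vartheta(\rho)^2=\vartheta(\lambda)^2+O(y)$ and $\sqrt{n\log n}=ny$, we can choose $c$ so that $\delta\ge5ny$.

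Thus $\Phi$ is odd and strictly increasing, and $\Phi(\phi+2\pi)=\Phi(\phi)+2\pi J$. The equation $e^{i\Phi(\phi)}=-1$ has exactly $J$ real solutions $\phi_1,\dots,\phi_J$ modulo $2\pi$. None is $0$, and they are symmetric under $\phi\mapsto-\phi$. Define
\[
Q(z)=(1-z)^M\prod_{j=1}^J\big(1-\rho^{-1}e^{-i\phi_j}z\big)\big(1-\rho e^{-i\phi_j}z\big).
\]
This is a real polynomial of degree $n$ with $Q(0)=1$ and $z^nQ(1/z)=-Q(z)$. Its only positive zero is $1$.

\emph{Step 2: the coefficients.} Near $z=0$,
\[
Q(z)=\exp\Big(-\sum_{k\ge1}\frac{s_k}{k}z^k\Big),\qquad s_k=M+(\rho^k+\rho^{-k})\sum_{j=1}^Je^{-ik\phi_j}.
\]
The function $v\mapsto e^{-ik\Phi^{-1}(v)}$ is smooth and has period $2\pi J$. Sum its Fourier series over $v=\pi,3\pi,\dots,(2J-1)\pi$, and substitute $v=\Phi(\phi)$ in the Fourier coefficients. This gives
\[
\sum_{j=1}^Je^{-ik\phi_j}=\sum_{l\in\mathbb Z}(-1)^lI_l,\qquad
I_l=\frac1{2\pi}\int_0^{2\pi}e^{-ik\phi+il\Phi(\phi)}\Phi'(\phi)\,d\phi .
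\]
Here $I_0=-M\sigma_k(\rho)/2$, whose contribution cancels the term $M$ in $s_k$. For $l\ne0$, integration by parts gives
\[
I_l=\frac{k}{2\pi l}\int_0^{2\pi}e^{-ik\phi+il\Phi(\phi)}\,d\phi .
\]
The integrand is periodic, so we may move the path to $\Im\phi=y\operatorname{sign}l$. For real $\phi$ and large $n$,
\[
-\Im\Phi(\phi-iy)=\Im\Phi(\phi+iy)\ge Jy-M\sum_{p\ge1}\sigma_p(\rho)\frac{\sinh py}{p}=\delta y-O(ny^3)\ge4\log n .
\]
Hence $|I_l|\le ke^{ky}n^{-4|l|}$, and so $|s_k|\le6k\rho^{-k}e^{ky}n^{-4}$. Since $\lambda/\rho=e^{-2y}$,
\[
\sum_{k\ge1}\frac{|s_k|}{k}\lambda^k\le\frac{6n^{-4}}{y}\le n^{-3}.
\]
Exponentiating, we obtain
\begin{equation}\label{eq:small}
\sum_{k\ge1}|Q_k|\lambda^k<n^{-2}.
\end{equation}
Now replace the factor $(1-z)^M$ in $Q$ by $\prod_{|l|\le(M-1)/2}(1-e^{l\eta}z)$, with $\eta>0$ so small that \eqref{eq:small} persists. The new $Q$ has exactly $M$ positive zeros, all simple. It still satisfies $Q(0)=1$ and $z^nQ(1/z)=-Q(z)$.

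\emph{Step 3: the decomposition.} The Taylor coefficients of $\lambda Q(z)/(\lambda-z)$ are $F_j=\lambda^{-j}\sum_{k\le j}Q_k\lambda^k$. Put $U_j=F_j$ for $j<m$ and $U_m=\lambda F_m/(1+\lambda)$. Then \eqref{eq:U} follows from \eqref{eq:small}.

The lowest term of $V$ is $U_mz^m$. So, with $F_{-1}=0$, the polynomial \eqref{eq:R} satisfies $R_j=\lambda F_j-F_{j-1}=\lambda Q_j$ for all $j\le m$. It also satisfies $z^nR(1/z)=-R(z)$. Hence $R=\lambda Q$.
\end{proof}

We now prove Theorem~\ref{thm:main} one family at a time. In (b) we may assume that $d$ is large, since otherwise the statement is empty for large $c$.

\subsection{The Stag Hunt (SH)}

\begin{proof}[Proof of Theorem~\ref{thm:main} for the families (i)]
Let $\lambda=\mu$. Part (a) follows from Lemma~\ref{lem:type} and \eqref{eq:upper}, since $\nu\ge0$.

For (b), apply Proposition~\ref{prop:lower} with $m=\lfloor(d-1)/2\rfloor$, and put $A=V$ and $B=tU$. Then $P=tR$. We have $A_j=0$ for $j<m$ and $B_j=0$ for $j>m+1$, while
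\[
A_m-B_m=U_m-U_{m-1}<0,\qquad A_{m+1}-B_{m+1}=U_{m-1}-U_m>0
\]
by \eqref{eq:U}. So the game satisfies the SH inequalities weakly, with $j_0=m$, and Lemma~\ref{lem:perturb} applies.
\end{proof}

\subsection{Prisoner's Dilemma (PD), Snow-Drift (SD) and Harmony (H)}

\begin{proof}[Proof of Theorem~\ref{thm:main} for the families (ii)]
Let $\lambda=\sqrt\mu$. Both types in the second part of Lemma~\ref{lem:type} have $\sqrt{\alpha/\beta}=\lambda$, so \eqref{eq:upper} gives (a).

For (b), take $U,V$ from Proposition~\ref{prop:lower} and an integer $s\ge1$, and put
\begin{equation}\label{eq:game}
A(t)=t^sV(t/\lambda),\qquad B(t)=A(t)+\lambda t^s(1+t)U(t/\lambda).
\end{equation}
Then
\[
P=(\mu-t)(B-A)+\mu(1-t^2)A=\mu t^s(1+t)R(t/\lambda),
\]
which has exactly $M$ positive zeros, all simple. We have $0\le a_j\le b_j$ and $a_0=b_0=0$. So the game weakly satisfies both the PD inequalities and the SD inequalities with $j_0=0$.

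Choose $s=1$ and $m=\lfloor(d-3)/2\rfloor$. Then $A$ and $B$ have degree at most $d-2$. Interchanging the strategies therefore gives a game with $b_0=0$ that weakly satisfies the H inequalities. Lemma~\ref{lem:perturb} applies in all three cases.
\end{proof}

\subsection{Increasing games}

Again let $\lambda=\sqrt\mu$. A game is increasing if and only if
\begin{equation}\label{eq:incr}
A_{j+1}\ge\pi_jA_j\quad\text{and}\quad B_{j+1}\ge\pi_jB_j\quad(0\le j\le d-2),\qquad\text{where }\pi_j=\frac{d}{j+1}-1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main} for the families (iii)]
For (a), by \eqref{eq:upper} it suffices to show that $\nu\ge qd-O(\sqrt d)$. In an increasing game $f_1$ and $f_2$ are non-decreasing. Let $Y(t)=P(t)/(\mu-t)$. Then
\[
\frac{Y(t)}{(1+t)^{d-1}}=f_2(x)+\frac{t(1-\mu t)}{\mu-t}f_1(x)
\]
is positive and non-decreasing on $(0,\mu)$. At $\xi=(1-d^{-1/2})\mu$ this gives
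\[
\frac{\xi Y'(\xi)}{Y(\xi)}\ge\frac{(d-1)\xi}{1+\xi}=qd-O(\sqrt d).
\]
For type $(\mu,1)$ the left-hand side is $\nu$. For type $(1,1/\mu)$ we have $F(t)=Y(t)(\mu-t)/(1-t)$. The function $tF'/F$ is non-decreasing on $(0,1)$, because $F$ has non-negative coefficients. Hence
\[
\nu\ge\frac{\xi F'(\xi)}{F(\xi)}\ge\frac{\xi Y'(\xi)}{Y(\xi)}-\frac{\xi}{\mu-\xi}\ge qd-O(\sqrt d).
\]

For (b), use the game \eqref{eq:game} with $s\in\{\lceil qd\rceil,\lceil qd\rceil+1\}$ and $s+2m=d-1$. Then $n=(1-q)d+O(1)$, and it remains to check \eqref{eq:incr}. By \eqref{eq:U}, up to factors $1+O(d^{-2})$ the coefficients are
\[
\begin{array}{c|ccccc}
 & i=0 & 0<i<m & i=m & i=m+1 & m+1<i\le2m\\ \hline
\mu^mA_{s+i} & 0&0&\frac{\lambda}{1+\lambda}&1&1\\[1mm]
\mu^mB_{s+i} & \lambda\mu^m&\lambda(1+\mu)\mu^{m-i}&\lambda(1+\mu)&1+\frac{\mu}{1+\lambda}&1
\end{array}
\]
There are three ranges of $j$.
\begin{itemize}
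\item For $j<s$ we have $A_j=B_j=0$.
\item For $s\le j<s+m$ we have $A_j=0$ and $B_{j+1}/B_j\ge\mu^{-1}-O(d^{-2})$. On the other hand, $\pi_j\le\frac{d}{qd+1}-1=\mu^{-1}-\frac1{q(qd+1)}$.
\item For $j\ge s+m$, both $A_{j+1}/A_j$ and $B_{j+1}/B_j$ are at least $\frac1{1+\mu}-O(d^{-2})$. Here $j+1\ge(1+q)d/2$, so $\pi_j\le\frac{1-q}{1+q}=\frac1{1+2\mu}$.
\end{itemize}
Thus \eqref{eq:incr} holds for large $d$, and Lemma~\ref{lem:perturb} applies.
\end{proof}

Before perturbation, this game has $a_{d-1}=b_{d-1}>b_0=0$. So in the resulting examples full cooperation pays more than full defection. The SD examples can be taken with $b_0=0$, $a_{d-1}=1$ and all payoffs in $[0,2]$, as in \cite{DH21}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) for increasing H games]
Put
\[
Z(z)=\lambda^{-m}\sum_{j=m}^{2m-1}(\lambda/4)^{j-m+1}z^j,\qquad \tilde U=U-(1-\lambda z)Z,\qquad\tilde V=V+(\lambda-z)Z .
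\]
Replacing $U,V$ by $\tilde U,\tilde V$ does not change \eqref{eq:R}. We have $\tilde U_j=U_j$ for $j<m$, and
\[
\tilde U_m=U_m-\tfrac14\lambda^{1-m},\qquad \tilde U_j=\tfrac34\lambda Z_{j-1}\quad(m<j<2m),\qquad\tilde U_{2m}=\lambda Z_{2m-1}.
\]
By \eqref{eq:U}, also $|\tilde V_j-V_j|\le V_j/2$ for all $j$ when $n$ is large. With $s+2m=d-1$, define a game by
\[
B=t^s\tilde U(\lambda t),\qquad A-B=\lambda t^{s-1}(1+t)\tilde V(\lambda t).
\]
Then $P=\lambda t^s(1+t)R(\lambda t)$.

The polynomials $B$ and $A-B$ have no terms of degree below $s$. From their lowest terms up to degree $d-1$ their coefficients are positive. By the formulas above, each of these coefficients is at least $\kappa$ times the previous one, for a constant $\kappa=\kappa(q)>0$. Choose the least $s\ge d/(1+\kappa)$ of the right parity. Then $\pi_j\le\kappa$ for $j\ge s$, so \eqref{eq:incr} holds. Lemma~\ref{lem:perturb} gives (b) with $\gamma=\frac{\kappa}{1+\kappa}\vartheta(\lambda)^{-2}$.
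\end{proof}

\subsection{Negative payoffs}

Under the normalisation $b_0=0$, PD and SH games have $a_0<0$, and for $d=2$ they can have three equilibria \cite{DH21}. If negative payoffs are allowed, they reach the degree bound for every $d$.

\begin{proposition}
For all $d\ge2$ and $0<q<1/2$ there are PD games and SH games, with some negative $a_j$, that have $b_0=0$, $b_1,\dots,b_{d-1}>0$, $a_{d-1}=1$ and $d+1$ equilibria in $[0,1]$.
\end{proposition}

\begin{proof}
Take distinct $t_1,t_2$ in $(0,\mu)$ for PD, or in $(\mu,1/\mu)$ for SH. Put
\[
T=\frac{(1-\mu t_1)(1-\mu t_2)}{1-\mu^2},\qquad S=-\mu(T+t_1t_2)<0 .
\]
Then $T>1$ in the first case and $0<T<1$ in the second. With $Z=\eta\sum_{j=0}^{d-3}(2t)^j$, let
\[
A=t^{d-2}(S+t)+(t-\mu)Z,\qquad B=Tt^{d-1}+t(1-\mu t)Z .
\]
We have $A-B=St^{d-2}+(1-T)t^{d-1}-\mu(1-t^2)Z$. For small $\eta>0$ the game therefore lies in the required class, and $b_1,\dots,b_{d-1}>0$. Moreover $P/t=-\mu t^{d-2}(t-t_1)(t-t_2)$.

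On the subspace $b_0=0$, the linear map $(A,B)\mapsto P/t$ is onto the polynomials of degree at most $d$, as division by $1-\mu t$ shows. So a small change of the payoffs replaces $t^{d-2}$ by a monic polynomial with $d-2$ distinct small positive zeros. The leading coefficient $-\mu a_{d-1}$ is unchanged. This gives $d$ internal equilibria in addition to $x=0$.
\end{proof}

\section{Uniqueness of the internal equilibrium in SD and H games}\label{sec:unique}

The threshold is governed by the function
\[
g(t)=\frac{t^2-1}{t^{d-1}(1-\mu t)},\qquad 1\le t<1/\mu ,
\]
which vanishes at $t=1$ and tends to infinity as $t\to1/\mu$.

\begin{lemma}\label{lem:g}
If \eqref{eq:threshold} holds, then $g$ is strictly increasing. Otherwise $g'$ takes a negative value.
\end{lemma}

\begin{proof}
We have
\[
\frac{tg'(t)}{g(t)}=\frac2{t^2-1}+\frac{\mu t}{1-\mu t}-(d-3).
\]
This is positive if $d\le3$. For $d\ge4$ it is negative exactly when
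\[
t^2>\frac{d-1}{d-3}\qquad\text{and}\qquad\mu<\psi(t):=\frac{(d-3)t^2-(d-1)}{t\big((d-2)t^2-d\big)} .
\]
These conditions force $t<1/\mu$, since $\psi(t)<1/t$ in this range. The derivative $\psi'(t)$ has the sign of $(t^2-1)\big(d(d-1)-(d-2)(d-3)t^2\big)$. So $\psi$ is maximal at $t^2=\frac{d(d-1)}{(d-2)(d-3)}$, where $\psi^2=\frac{(d-1)(d-3)^3}{(d-2)d^3}$. Hence $g'\ge0$ everywhere if and only if \eqref{eq:threshold} holds. In that case the non-constant rational function $g$ is strictly increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Suppose that \eqref{eq:threshold} holds. If $B=0$, the only positive zero of $P$ is $1/\mu$. Otherwise $P>0$ on $(0,\mu]$ and $P<0$ on $[1/\mu,\infty)$.

In \eqref{eq:P2} we have $C_0>0$ and $E_0=W_0=0$, and every monomial of $C$ has lower degree than every monomial of $E$. Hence $E/(tC)$, $E/t$ and $W/t$ are non-decreasing for $t>0$, while $C/t^{d-1}$ and $W/t^{d-1}$ are non-increasing. On $[1,1/\mu)$,
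\[
\frac{P}{t(1-\mu t)C}=1-\frac{t-\mu}{1-\mu t}\cdot\frac{E}{tC}-\mu g(t)\,\frac{W/t}{C/t^{d-1}} .
\]
This is strictly decreasing, by Lemma~\ref{lem:g} and because $E+W=B\ne0$. If $E=0$, then $P>0$ on $(\mu,1]$. If $E\ne0$, then on $(\mu,1]$ the function
\[
\frac{P}{(t-\mu)E}=\frac{1-\mu t}{t-\mu}\cdot\frac{tC}{E}+\mu g(1/t)\,\frac{W/t^{d-1}}{E/t}-1
\]
is strictly decreasing. The two intervals share the point $t=1$. Therefore $P$ is negative to the right of any positive zero, and there is exactly one such zero.

Now suppose that \eqref{eq:threshold} fails. By Lemma~\ref{lem:g} there is a regular value $v>0$ of $\mu g$ that is taken at least three times. Consider the games
\begin{align*}
A&=t+vt^{d-1}, & B&=t, & P&=t^d(1-\mu t)\big(v-\mu g(t)\big),\\
A&=t^{d-1}, & B&=vt+t^{d-1}, & P&=t(t-\mu)\big(\mu g(1/t)-v\big).
\end{align*}
Both have $b_0=0$ and at least three simple positive zeros. The first weakly satisfies the H inequalities, and the second the SD inequalities with $j_0=0$. Simple zeros persist under perturbation, so we conclude as in Lemma~\ref{lem:perturb}.
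\end{proof}

\begin{example}
Let $d=4$ and $q=1/10$, and take the H game $a=(1,201,1,29)$, $b=(0,200,0,0)$. Then
\[
9P(t)/t=(9-t)(1+3t+3t^2+29t^3)-600(t^2-1)
\]
takes the values $288,\ -43,\ 585,\ -48000$ at $t=1,2,4,9$. So there is an equilibrium in each of the intervals $(\frac12,\frac23)$, $(\frac23,\frac45)$ and $(\frac45,\frac9{10})$.
\end{example}

\section{Summary and outlook}\label{sec:summary}

For non-negative payoffs with $b_0=0$, the uniqueness found by Duong and Han in SD and H games extends to three players at every mutation probability. It extends to larger groups exactly under condition \eqref{eq:threshold}. For fixed $q$ and large $d$, each of the four classes admits linearly many stable equilibria, including the two in which one strategy strictly dominates. Non-negativity nevertheless keeps the number of equilibria below $d+1$ by a constant factor, which Box~1 gives exactly.

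Three questions remain open. We have not found the sharp constants for increasing H and SH games. The second-order term of the maximum lies between $-c\sqrt{d\log d}$ and $c\sqrt d$, and we do not know its true order. Finally, our examples occur with positive probability in random games, but we have not estimated that probability.

\end{document}
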